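# How Much Do Common Shocks Reveal? Optimal Rates for the Network Effect in Community Network Auto-Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the community network autoregression (CNAR) model, pervasive latent factors allow the network coefficients to be estimated with error $(NT)^{-1/2}$ when the number of communities $K$ is fixed. We determine what remains of this gain when $K$ diverges. The target is the dominant root $\lambda$, which governs stability and generalizes the scalar network effect. Let $\omega\in(0,1)$ be the probability that planar Brownian motion started at $\lambda$ reaches the unit circle before a given convex set containing the other roots. For $K$ between order $\log N$ and nearly $T$, the minimax error is of exact order $T^{-1/2}N^{-\omega/2}$. It is attained by an asymptotically normal estimator that does not use $\omega$. For larger $K$ the error $(NT)^{-\omega/2}$ is attainable, and it is optimal when the other roots range over a centered disk. For symmetric community effects and $K$ up to nearly $\sqrt T$, the full $\sqrt{NT}$ rate survives if $\omega>1/2$ and is impossible if $\omega<1/2$.

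**KEY WORDS:** Network autoregression; Common latent factors; Diverging number of communities; Harmonic measure; Minimax rate.

## 1 Introduction

Suppose that a response is recorded on each of $N$ network nodes over $T$ periods, giving vectors $y_t\in\mathbb R^N$. The network autoregression of Zhu et al. (2017) has transition matrix $\beta_1\tilde A+\beta I$, where $\tilde A$ is the row-normalized adjacency matrix. Its network effect $\beta_1$ can be estimated with error $(NT)^{-1/2}$. For nonnegative coefficients, $\beta_1+\beta$ is the dominant root of the system, and it determines how long shocks persist.

Chen, Fan and Zhu (2020) replace $\beta_1$ by a $K\times K$ matrix of effects between communities, and they let the errors load on $M$ pervasive factors. They find that weighting by the inverse error covariance improves the rate from $\sqrt T$ to $\sqrt{NT}$. They state the corresponding limit theorem with $K$ diverging. This suggests that the added flexibility costs nothing in rate.

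The gain arises because a common shock moves the community averages by far more than their idiosyncratic noise. But $M$ shocks cannot excite many directions strongly, so the gain cannot hold for every coefficient when $K$ is large. The question is how much of it survives for the parameter of main interest.

In this article we answer this question for the dominant root $\lambda$, and hence for the network effect $\lambda-\beta$. Let the other roots lie in a convex set $E$. Let $\omega$ be the harmonic measure of the unit circle, seen from $\lambda$, in the unit disk with $E$ removed. The optimal errors are as follows.

| Community effects | Number of communities | Optimal error |
|---|---|---|
| general | bounded | $(NT)^{-1/2}$ |
| general | $\log N\lesssim K\ll T/(\log N\log T)^2$ | $T^{-1/2}N^{-\omega/2}$ |
| general | $T\log^3T\lesssim K\le N/2$ | $(NT)^{-\omega/2}$ |
| symmetric, $\omega\ne1/2$ | $\log N\lesssim K\le\sqrt T/\log N$ | $T^{-1/2}N^{-\min(\omega,1/2)}$ |

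Upper and lower bounds agree up to constants. In the third row the upper bound holds for every $E$, while the lower bound is proved for centered disks. Thus $\sqrt T$ and $\sqrt{NT}$ are the endpoints of a continuum of rates determined by the geometry of the spectrum. We also obtain confidence intervals for $K$ almost as large as $T$, without sparsity. The second-step theory of Chen, Fan and Zhu requires $K^4=o(T)$.

Several lines of work are related. Chang and Paul (2024) allow a growing latent dimension in a network autoregression, but their network effect is a single regression coefficient. Lahiry and Tieplova (2026) study dense high-dimensional time series regression and leave autoregressions to future work. In system identification, Jedra and Proutiere (2019) give information bounds in terms of the state covariance. The fast spectral decay of that covariance under low-rank inputs is classical (Penzl, 2000; Beckermann and Townsend, 2017).

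The closest lower bound is that of Tsiamis and Pappas (2021), who use weakly coupled chains to show that a whole transition matrix can be exponentially hard to learn. One of our constructions also uses a chain. We close it into a loop and hide part of it in random directions. To our knowledge, none of the rates for diverging $K$ above was known.

Our proofs borrow three further ideas. Fractional exponents are familiar in stable analytic continuation (Demanet and Townsend, 2019; Trefethen, 2020) and in related minimax problems (Polyanskiy, Suresh and Wu, 2017). Isolating an eigenvalue by a polynomial filter underlies the analysis of Krylov methods (Saad, 1980). Removing bias with products of independent moment estimates follows Robins et al. (2008) and Kong and Valiant (2018).

### 1.1 Notation and organization

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $s_{\min}$ for the least singular value. A scalar added to a matrix means that multiple of the identity. The open unit disk is $\mathbb D$. For a power series $p(z)=\sum_j a_jz^j$, put $\|p\|_2^2=\sum_j|a_j|^2$ and $\|p\|_E=\max_E|p|$. The constants $c,C$ may change from line to line. All asymptotic statements are uniform over the parameter class.

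Section 2 gives the model and Section 3 the estimators. Section 4 states the results, and Section 5 concludes. The proofs are in Appendix A and the technical lemmas in Appendix B.

## 2 Network Autoregression with Many Communities

### 2.1 Model and notations

Let $\Theta\in\{0,1\}^{N\times K}$ be the membership matrix of $K$ nonempty communities. We observe $T$ consecutive values of the stationary process
$$y_t=\Theta B\Theta^\top y_{t-1}+\beta y_{t-1}+\Lambda f_t+e_t. \tag{1}$$
Here $f_t\sim N(0,I_M)$ and $e_t\sim N(0,I_N)$ are independent of each other and over time. The parameters $B$, $\beta$ and $\Lambda$ are unknown. Throughout, $M$ is fixed and
$$N,T\to\infty,\qquad \log^3N=o(T),\qquad K\le N/2 .$$

**Remark 1.** (Memberships and covariates.) We treat $\Theta$ as known, which makes the lower bounds stronger. The upper bounds are unchanged if $\Theta$ is recovered exactly from the network with probability tending to one. Independent centered Gaussian covariates, identically distributed over nodes and time, can be absorbed into $e_t$. Our estimators are scale invariant, so the unit variance of $e_t$ is a normalization.

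### 2.2 A reformulation and the parameter class

Define
$$U=\Theta(\Theta^\top\Theta)^{-1/2},\qquad G=(\Theta^\top\Theta)^{1/2}B(\Theta^\top\Theta)^{1/2}+\beta .$$
Put $L=U^\top\Lambda$ and $\Lambda_\perp=\Lambda-UL$. The between-community part $x_t=U^\top y_t$ and the within-community part $w_t=y_t-Ux_t$ satisfy
$$x_t=Gx_{t-1}+Lf_t+U^\top e_t,\qquad w_t=\beta w_{t-1}+\Lambda_\perp f_t+(I-UU^\top)e_t .$$
Consequently
$$\Gamma:=\operatorname{cov}(x_t)=\sum_{h\ge0}G^h(LL^\top+I)(G^h)^\top . \tag{2}$$

Fix a compact set $E\subset\mathbb D$. It is either a real interval of positive length, or a convex set with nonempty interior that is symmetric about the real axis. Let $r=\max_E|z|$. Fix a compact interval $\mathcal I\subset(r,1)$ of positive length, let $\rho=\max\mathcal I$, and fix $C_0\ge3$. The class $\mathcal P$ consists of all parameters satisfying the next three assumptions.

**Assumption 2.1 (Pervasiveness).** $\|\Lambda\|\le C_0\sqrt N$ and $s_{\min}(\Lambda_\perp)\ge\sqrt N/C_0$.

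**Assumption 2.2 (Dominant root).** The matrix $G$ has an eigenvalue $\lambda\in\mathcal I$ with right and left eigenvectors $u,v$, normalized by $\|u\|=v^\top u=1$. Moreover $\beta\in E$, and for every polynomial $p$,
$$\|p(G)(I-uv^\top)\|\le C_0\|p\|_E .$$

**Assumption 2.3 (Exposure).** $\|L^\top v\|\ge\sqrt N/C_0$.

Assumption 2.1 says that loadings vary within communities. Assumption 2.3 says that the factors reach the dominant mode.

Assumption 2.2 is a stable way of saying that the other roots lie in $E$. Its inequality holds for matrices that have such roots and are diagonalizable with condition number at most $C_0$. It can also be checked by the theorem of Crouzeix and Palencia (2017): if the numerical range of a matrix $A$ lies in $E$, then $\|p(A)\|\le(1+\sqrt2)\|p\|_E$. The assumption implies $\|G^h\|\le C\rho^h$, and it extends to power series with $\|p\|_2<\infty$.

**Remark 2.** (Relation to the $\sqrt{NT}$ limit theorem.) The first $j$ factor terms in (2) have total rank at most $jM$. So the $(jM+1)$th largest eigenvalue of $\Gamma/N$ is at most $C(\rho^{2j}+1/N)$. The matrix that standardizes the second-step estimator of Chen, Fan and Zhu is built from $\Gamma/N$. It therefore degenerates as $K\to\infty$, and that limit theorem cannot be read as a $\sqrt{NT}$ rate.

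### 2.3 Harmonic measure

Let $\omega(\cdot)$ be the harmonic function on $\mathbb D\setminus E$ that equals $1$ on the unit circle and $0$ on $E$. We abbreviate $\omega(\lambda)$ to $\omega$. Let $\phi$ map $\mathbb D\setminus E$ conformally onto an annulus $\{q<|z|<1\}$, with $\phi(1)=1$. Then $|\phi(\lambda)|=q^{1-\omega}$. Define the filters
$$p_m(z)=\frac1{2\pi i}\oint_{|\zeta|=1}\frac{\phi(\zeta)^m}{\zeta-z}\,d\zeta .$$
If $E$ is an interval, take instead $p_m=\phi^m+q^{2m}\phi^{-m}$.

For the disk $E=\{|z|\le r\}$ we have $p_m(z)=z^m$ and
$$\omega=\frac{\log(\lambda/r)}{\log(1/r)} .$$
For $E=[-r,r]$, Appendix A.4 shows that $\omega$ increases with $\lambda$ and equals $1/2$ at
$$\lambda_*=\left\{\frac{r\,(r+\sqrt{1+r^2})}{1+\sqrt{1+r^2}}\right\}^{1/2}. \tag{3}$$

## 3 Estimation

The estimators use blocks of consecutive periods. Blocks have length $n$ unless stated otherwise, and they are separated by unused gaps of length $n$. An estimator is set to zero if any of its steps is undefined.

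### 3.1 First-step estimation

On the first block, let $V\in\mathbb R^{N\times M}$ hold the leading eigenvectors of $\sum_tw_tw_t^\top$. The series $g_t=V^\top y_t$ serves as a proxy for the factors. Put $X_t=(x_{t-1}^\top,g_{t-1}^\top,g_t^\top)^\top$.

On the second block, regress $x_t$ on $X_t$. Let $\Phi_0$ be the coefficient matrix and $G_0$ its first $K$ columns. Let $\Sigma_0$ be the block average of $X_tX_t^\top$. Let $\lambda_0$ be the eigenvalue of $G_0$ of largest modulus, with eigenvectors normalized by $\|u_0\|=v_0^\top u_0=1$. Define
$$\tilde X_t=\Sigma_0^{-1/2}X_t,\qquad P=\Sigma_0^{-1/2}(I_K,0)^\top,\qquad R_0(\theta)=(\theta-G_0)^{-1}(I-u_0v_0^\top).$$
The singularity of $R_0$ at $\lambda_0$ is removable.

### 3.2 Second-step bias correction

Suppose that
$$K\log^2N\log^2T=o(T). \tag{4}$$
Choose $n$ with $n\log T=o(T)$ and $KT\log^2N=o(n^2)$. Take $J=\lceil\log T\rceil$ further blocks. The remaining $T_*\sim T$ periods form a main block, indexed by $*$. For $j\in\{1,\dots,J,*\}$, let $\operatorname{ave}_j$ denote the average over block $j$, and put
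$$\hat\Xi_j=\operatorname{ave}_j(x_t-\Phi_0X_t)\tilde X_t^\top,\qquad \hat S_j=I-\operatorname{ave}_j\tilde X_t\tilde X_t^\top,\qquad \hat W_j(\theta)=\hat S_j+PR_0(\theta)\hat\Xi_j .$$
With the empty product equal to $I$, define
$$\hat F(\theta)=v_0^\top\hat\Xi_*\sum_{k=0}^J\hat W_k(\theta)\cdots\hat W_1(\theta)Pu_0 .$$
The estimator $\hat\lambda$ is the limit of the iteration $\theta\mapsto\lambda_0+\hat F(\theta)$ started at $\lambda_0$. Its standard error is $\hat s/\sqrt T$, where
$$\hat s^2=\|Pu_0\|^2\operatorname{ave}_*\{v_0^\top(x_t-\Phi_0X_t)\}^2 .$$
Neither quantity uses $E$ or $\omega$.

### 3.3 More communities than periods

When $K>T$, the first-step regression is unavailable. Take three blocks with $n\asymp T$, and compute $V$ on the first. Let $k=\lceil\log(NT)/\log(1/\rho)\rceil$. On each of the other two blocks, regress $x_t$ on $g_t,\dots,g_{t-k-1}$, and let $\hat\Psi_j$ be the coefficient of $g_{t-1-j}$.

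From the second block, take leading left and right unit singular vectors $a,b$ of $\hat\Psi_{j_0}$, where $j_0=\lceil\sqrt{\log T}\rceil$. On the third block, write $\hat\Psi[p]=\sum_{j\le k}a_j\hat\Psi_j$ for a power series $p$ with coefficients $a_j$. With $m$ chosen so that $q^m\asymp(NT)^{-1/2}$, set
$$\check\lambda=\frac{a^\top\hat\Psi[zp_m]\,b}{a^\top\hat\Psi[p_m]\,b}.$$

### 3.4 Symmetric community effects

If $B$ is symmetric, then so is $G$. Run the first step with $n\asymp T$. Repeat its regression on a third block to obtain another estimate $\hat G$ of $G$. Let $Q$ minimize $\|QP^\top\|_*$ subject to $Q+Q^\top=2u_0u_0^\top$, and set
$$\tilde\lambda=\operatorname{tr}(Q^\top\hat G).$$
Symmetry supplies two estimates of each off-diagonal coefficient, and $Q$ favors the more precise one.

## 4 Theoretical Properties

### 4.1 Inference at every parameter value

The difficulty of estimating $\lambda$ is measured by
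$$\sigma=(u^\top\Gamma^{-1}u)^{1/2}.$$

**Theorem 4.1** (Adaptive inference). *Assume (4).*

*(a) Uniformly over $\mathcal P$, $\sqrt T(\hat\lambda-\lambda)/\hat s\to_dN(0,1)$. Moreover $c\sigma\le\hat s\le C\sigma$ with probability tending to one.*

*(b) For large $N,T$ and every parameter in $\mathcal P$, there is a matrix $G'$ with $\|G'-G\|\le T^{-1/2}$ and dominant root $\lambda+\sigma/(2\sqrt T)$, such that the laws of the data under $G$ and $G'$ are within $1/2$ in total variation.*

The proof is given in Appendix A.1. The interval $\hat\lambda\pm1.96\,\hat s/\sqrt T$ thus has asymptotic level $95\%$, and its length is of the best possible order at each parameter value.

### 4.2 Minimax rates

We call $\psi(\lambda)$ the *optimal error* over a class if two conditions hold. First, some estimator has error $O_p(\psi(\lambda))$ uniformly over the class. Second, for some $c>0$ and all large $N,T$,
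$$\inf_{\bar\lambda}\ \sup\ \Pr\{|\bar\lambda-\lambda|\ge c\,\psi(\lambda)\}\ge1/4 ,$$
where the infimum is over estimators and the supremum is over the class. Below, $C_1$ is a sufficiently large constant.

**Theorem 4.2** (Harmonic measure law). *Assume (4). If $K$ is bounded, the optimal error over $\mathcal P$ is $(NT)^{-1/2}$. If $K\ge C_1\log N$, it is*
$$T^{-1/2}N^{-\omega(\lambda)/2}.$$
*The estimator $\hat\lambda$ attains both.*

The proof is given in Appendix A.2. Logarithmically many communities already rule out the $\sqrt{NT}$ rate. After that, $K$ can grow almost to $T$ at no further cost. For example, if $\lambda=0.7$ and $E$ is the disk of radius $0.5$, the optimal error is about $T^{-1/2}N^{-0.24}$. Remark 3 in Appendix B shows that the same exponent arises for equally spaced roots.

**Theorem 4.3** (More communities than periods). *For every $K\le N/2$, uniformly over $\mathcal P$,*
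$$\check\lambda-\lambda=O_p\{(NT)^{-\omega(\lambda)/2}\}.$$
*If $E=\{|z|\le r\}$ and $K\ge C_1T\log^3T$, this is the optimal error.*

The proof is given in Appendix A.3. As $K$ crosses a window of logarithmic factors around $T$, the exponent of $T$ falls from $1/2$ to $\omega/2$. The error still decays polynomially in $N$, even with $K\asymp N$ communities and polylogarithmically many periods.

**Theorem 4.4** (Symmetric effects). *Let $E=[-r,r]$ and $\lambda_*\notin\mathcal I$. Suppose that $C_1\log N\le K\le\sqrt T/\log N$. Over the parameters in $\mathcal P$ with $B$ symmetric, the optimal error is*
$$T^{-1/2}N^{-\min\{\omega(\lambda),1/2\}},$$
*and $\tilde\lambda$ attains it. In particular, the $\sqrt{NT}$ rate is attainable for $\lambda>\lambda_*$ and unattainable for $\lambda<\lambda_*$.*

The proof is given in Appendix A.4. For $r=0.5$, the threshold (3) is $\lambda_*\approx0.618$.

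All these rates also hold for the network effect $\lambda-\beta$. The lower bounds keep $\beta$ fixed, and Lemma B.7 estimates $\beta$ with error $(NT)^{-1/2}$ for every $K\le N/2$.

## 5 Summary

Common shocks remain informative about the network effect when there are many communities, but they supply only a fractional power of $N$. That power is a harmonic measure. Symmetry of the community effects doubles it, up to the parametric limit.

Several questions remain open. The lower bound of Theorem 4.3 covers only centered disks, and the window around $K=T$ is unresolved. In the symmetric case we have not treated $\lambda=\lambda_*$ or $K>\sqrt T/\log N$. Our upper bounds also assume Gaussian errors and known or exactly recovered memberships.

## Appendix A. Proofs of the Main Results

By Lemma B.1, we may treat the blocks as independent and stationary. We condition on $V$. Lemma B.3 then gives an exact regression
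$$x_t=\Phi X_t+\eta_t,\qquad \Phi=(G,-\beta H,H),\qquad \eta_t\sim N(0,\Sigma_\eta).$$
Let $\Sigma_X=\operatorname{cov}(X_t)$, $\tau=\log N$ and $\delta=\sqrt{K\tau/n}$. Define
$$D=(\Phi-\Phi_0)\Sigma_0^{1/2},\qquad S=I-\Sigma_0^{-1/2}\Sigma_X\Sigma_0^{-1/2},$$
$$\Xi=D(I-S),\qquad W=S+PR_0(\lambda)\Xi .$$
Write $\hat\Xi_j^\eta=\operatorname{ave}_j\eta_t\tilde X_t^\top$. Since $x_t-\Phi_0X_t=\eta_t+D\tilde X_t$, we have
$$\hat\Xi_j-\Xi=\hat\Xi_j^\eta-D(\hat S_j-S). \tag{5}$$
Given the first step, $\hat S_j$, $\hat\Xi_j$ and $\hat W_j(\lambda)$ have means $S$, $\Xi$ and $W$.

All lower bounds use Le Cam's argument. Suppose that two laws, or mixtures of laws, are within $1/2$ in total variation and that their values of $\lambda$ differ by $2\Delta$. Then every estimator errs by at least $\Delta$ with probability at least $1/4$ at some parameter. In our examples the two values are close enough that $\psi$ has the same order at both, because $\omega(\cdot)$ is Lipschitz on $\mathcal I$.

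### A.1 Proof of Theorem 4.1

**Step 1 (Linearization at $\lambda$).** Condition on the first step, on an event of probability arbitrarily close to one where Lemma B.4 holds with fixed constants. The choice of $n$ gives
$$\delta^2\tau/n=o(1/T),\qquad \delta^2\tau\to0 . \tag{6}$$
Put $b=Pu_0$ and $\hat W_j=\hat W_j(\lambda)$. Let $h=(I-W)^{-1}b$ and $\hat h=\sum_{k=0}^J\hat W_k\cdots\hat W_1b$. By Lemma B.4(c),
$$\lambda_0+\hat F(\lambda)-\lambda=v_0^\top(\hat\Xi_*-\Xi)b+v_0^\top(\hat\Xi_*-\Xi)(\hat h-b)+v_0^\top\Xi(\hat h-h). \tag{7}$$

Let $a,a'$ be unit vectors. Lemma B.2 gives $\operatorname{var}(a^\top\hat W_ja')\le C\tau/n$ for $j\le J$. Summing over an orthonormal basis of vectors $a$ gives $\mathbb E\|\hat W_ja'\|^2\le C\delta^2$. By independence of the blocks,
$$\mathbb E\|\hat W_k\cdots\hat W_1b\|^2\le(C\delta)^{2k}\|b\|^2 .$$
Hence $\|\hat h-b\|=O_p(\delta\|b\|)$.

In (5), the first term is a martingale average. Therefore $\operatorname{var}(a^\top\hat\Xi_*a')\le C(1+\delta^2\tau)/T$. Since $\hat h$ is independent of the main block, the second term of (7) is $O_p(\delta\|b\|/\sqrt T)$.

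For the third term, use the identity
$$\hat W_k\cdots\hat W_1-W^k=\sum_{j=1}^kW^{k-j}(\hat W_j-W)\hat W_{j-1}\cdots\hat W_1 .$$
Placed between $v_0^\top\Xi$ and $b$, each summand has $L^2$ norm at most $(C\delta)^k\sqrt{\tau/n}\,\|b\|$. The terms of $h$ with $k>J$ contribute $O((C\delta)^J\|b\|)=O(\|b\|/T)$. Summing and using (6), the third term is $o_p(\|b\|/\sqrt T)$.

**Step 2 (Normal limit).** By (5) and (6), the first term of (7) equals
$$\operatorname{ave}_*(v_0^\top\eta_t)(b^\top\tilde X_t)+o_p(\|b\|/\sqrt T).$$
The summands are martingale differences. Put $s^2=\|b\|^2v_0^\top\Sigma_\eta v_0$, so that $s\asymp\sigma$. By Lemma B.2, the average conditional variance of the summands is $s^2\{1+o_p(1)\}$. Their fourth moments are $O(s^4)$. The martingale central limit theorem shows that (7), multiplied by $\sqrt T/s$, tends to $N(0,1)$. Also $\hat s/s\to_p1$, because $\|D\|\to0$.

**Step 3 (The fixed point).** Apply the tail bound of Lemma B.2 to each of the $J$ blocks. With probability tending to one, $\|\hat W_j(\theta)\|$ and $\|\hat W_j'(\theta)\|$ are at most $1/2$ for all $j\le J$ and all $|\theta-\lambda|\le d$. Here $d$ is the constant of Lemma B.4. On this interval,
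$$|\hat F'(\theta)|\le C\|\hat\Xi_*\|\sum_kk2^{-k}=o_p(1).$$
Since (7) is $o_p(1)$, the iteration maps the interval into itself and is a contraction. Its fixed point satisfies
$$\hat\lambda-\lambda=\{1+o_p(1)\}\{\lambda_0+\hat F(\lambda)-\lambda\}.$$
This proves (a).

**Step 4 (Lower bound).** Let $w=\Gamma^{-1}u/\sigma$. Then $w^\top u=\sigma$ and $\|w\|^2\le w^\top\Gamma w=1$. Put
$$G'=G+uw^\top/(2\sqrt T). \tag{8}$$
Then $G'u=\{\lambda+\sigma/(2\sqrt T)\}u$. This root is dominant by the perturbation argument in Lemma B.4. Lemma B.1(b) bounds the total variation distance by $8^{-1/2}+o(1)$. This proves (b). ∎

### A.2 Proof of Theorem 4.2

**Upper bounds.** By Theorem 4.1 it suffices to bound $\sigma$. Use Lemma B.5 with $q^m\asymp N^{-1/2}$. Since $\Gamma\succeq I$,
$$\sigma\le\|u-u^{(m)}\|+\|\Gamma^{-1/2}u^{(m)}\|\le Cq^{m\omega}+Cq^{-m(1-\omega)}N^{-1/2}\le CN^{-\omega/2}. \tag{9}$$

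If $K$ is bounded, take $p(z)=\det(z-G)/(z-\lambda)$. Then $p(G)=p(\lambda)uv^\top$ and $\|p\|_2/|p(\lambda)|\le C^K$. Inequality (13) in Appendix B gives $\sigma\le CN^{-1/2}$.

**Lower bounds.** Take $\lambda$ in the interior of $\mathcal I$, and take the parameter of Lemma B.6. It has $G=\operatorname{diag}(\lambda,G_2)$, with the numerical range of $G_2$ contained in $E$.

The matrix $G'$ in (8) is block upper triangular with the same lower block. It is similar to $\operatorname{diag}(\lambda+\sigma/(2\sqrt T),G_2)$ through a matrix of the form $I+o(1)$. By the Crouzeix–Palencia theorem, and since $1+\sqrt2<3$, both parameters lie in $\mathcal P$.

Theorem 4.1(b) now gives the lower bound $c\sigma/\sqrt T$. For every $K$ we have $\sigma\ge\|\Gamma\|^{-1/2}\ge cN^{-1/2}$. For $K\ge C_1\log N$, Lemma B.6 gives $\sigma\ge cN^{-\omega/2}$. ∎

### A.3 Proof of Theorem 4.3

**Step 1 (Upper bound).** Put $H_1=(G-\beta)H$. By Lemma B.3, $\|H_1\|\le C$ and $\|H_1^\top v\|\ge c$, and
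$$x_t=Hg_t+\sum_{j\ge0}G^jH_1g_{t-1-j}+\sum_{j\ge0}G^j\eta_{t-j}.$$
The last series is independent of $(g_t)$. Its spectral density is bounded in operator norm.

The process $g_t/\sqrt N$ has spectral density bounded above and below. The sample second moment matrix of its $k+2$ lags has Frobenius error $O_p(k/\sqrt T)=o_p(1)$. So the Gram matrix of the regressors is at least $cNT\cdot I$ with probability tending to one.

Given the regressors, the coefficient error has two parts. One is centered Gaussian with covariance at most $C(NT)^{-1}I$. The other comes from the omitted lags and has norm $O_p(\rho^k)=O_p(1/(NT))$. Hence, for unit vectors $a,b$ independent of the block,
$$a^\top\hat\Psi[p]b=p(\lambda)\,a^\top uv^\top H_1b+O(\|p\|_E)+O_p(\|p\|_2/\sqrt{NT}). \tag{10}$$

The same decomposition gives $\|\hat\Psi_{j_0}-G^{j_0}H_1\|_F=O_p(\sqrt{K/(NT)})=O_p(T^{-1/2})$. Thus $\lambda^{-j_0}\hat\Psi_{j_0}=uv^\top H_1+o_p(1)$. The chosen singular vectors therefore satisfy $|a^\top uv^\top H_1b|\ge c$ with probability tending to one.

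Apply (10) and Lemma B.5 to $(z-\lambda)p_m$ and to $p_m$. The first gives $O_p(q^m)$, and the second has modulus at least $cq^{m(1-\omega)}$ with probability tending to one. Their ratio is $\check\lambda-\lambda$, which is therefore $O_p(q^{m\omega})=O_p\{(NT)^{-\omega/2}\}$.

**Step 2 (Two feedback loops).** Now let $E$ be the disk, $\beta=0$, and $\lambda$ interior to $\mathcal I$. Choose $m_1,m_2$ with $r^{m_1}\asymp N^{-1/2}$ and $r^{m_2}\asymp T^{-1/2}$, and put $m=m_1+m_2$. For orthonormal $o_0,\dots,o_m\in\mathbb R^K$ and a small constant $\kappa>0$, define
$$G_\pm=\lambda o_0o_0^\top+\kappa o_1o_0^\top+r\sum_{j=1}^{m-1}o_{j+1}o_j^\top\pm\kappa o_0o_m^\top .$$
Take $L=\sqrt N(o_0,0,\dots,0)$ and $\Lambda_\perp^\top\Lambda_\perp=NI$.

The nonzero roots solve $(z-\lambda)z^m=\pm\kappa^2r^{m-1}$. By the intermediate value theorem, there is a real solution $\lambda_\pm$ within $1/m$ of $\lambda$. It satisfies
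$$\pm(\lambda_\pm-\lambda)\asymp\kappa^2(r/\lambda)^m=\kappa^2r^{m\omega}\asymp\kappa^2(NT)^{-\omega/2}. \tag{11}$$

We check that these parameters lie in $\mathcal P$. In the basis $(o_j)$, scale the right and left eigenvectors to have zeroth coordinate one. For $1\le j\le m$ their coordinates are
$$u_j=\frac{\kappa}{\lambda_\pm}\Big(\frac r{\lambda_\pm}\Big)^{j-1},\qquad v_j=\pm\frac{\kappa}{\lambda_\pm}\Big(\frac r{\lambda_\pm}\Big)^{m-j}.$$
Both vectors are within $O(\kappa)$ of $o_0$, which gives Assumption 2.3.

Take $\kappa$ so small that $\sum_{j\ge1}|v_j|\le1$ and $2\kappa^2\le r^2$. Put $c_j=1+\sum_{i\ge j}|v_i|\in[1,2]$. On the invariant subspace $\{v^\top x=0\}$, define
$$|x|_c^2=\sum_{j=1}^mc_jx_j^2+\|x_\perp\|^2,$$
where $x_\perp$ is the part of $x$ orthogonal to all the $o_j$. On this subspace, Cauchy–Schwarz gives $x_0^2\le\sum_{j\ge1}|v_j|x_j^2$. Hence $\|x\|^2/2\le|x|_c^2\le2\|x\|^2$, and
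$$|G_\pm x|_c^2\le2\kappa^2x_0^2+r^2\sum_{j=1}^m(c_j-|v_j|)x_j^2\le r^2|x|_c^2 .$$

Von Neumann's inequality states that $\|p(A)\|\le\max_{|z|\le r}|p(z)|$ for a Hilbert space operator with $\|A\|\le r$. So $p(G_\pm)$ has Euclidean norm at most $2\|p\|_E$ on the subspace. The spectral projection onto the subspace has norm $1+O(\kappa)$. Assumption 2.2 therefore holds with constant $3$.

**Step 3 (Hiding part of the loop).** Let $o_0,\dots,o_{m_1}$ be fixed coordinate vectors. From the other coordinates form $m_2$ disjoint groups of size $k=\lfloor(K-m_1-1)/m_2\rfloor$. Draw $o_{m_1+j}$ uniformly from the unit sphere of group $j$, independently over $j$. By (11), it suffices to show that the two resulting mixtures are within $1/2$ in total variation.

By Lemma B.1(a), at a cost of $o(1)$ we may start the process at zero $T$ periods before the sample. We reveal the whole path, of length $T'=2T$, and also the factors. Then $w_t$ carries no further information.

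Write $\xi_{jt}=o_j^\top x_t$, and let $\zeta_{jt}=o_j^\top U^\top e_t$. The zeroth coordinate satisfies
$$\xi_{0t}=\lambda\xi_{0,t-1}+\sqrt Nf_{1t}+b_t,\qquad b_t=\pm\kappa\xi_{m,t-1}+\zeta_{0t}.$$
Let $\mathcal V$ collect the factors and the noises $\zeta_{jt}$ with $1\le j\le m_1$. Observing the factors and the coordinates $0,\dots,m_1$ is equivalent to observing $\mathcal V$ and $b=(b_t)$. The map between them involves neither the sign nor the hidden directions.

The input to the first hidden coordinate is $r\xi_{m_1,t-1}=a_t+a_t'$. Here $a_t$ is a function of $\mathcal V$ with $\mathbb Ea_t^2\le C(1+Nr^{2m_1})\le C$, and
$$a_t'=\kappa r^{m_1}\sum_{h\ge0}\lambda^hb_{t-1-m_1-h}.$$
Delete $a_t'$ from this input. Under the modified law, $\mathbb Eb_t^2\le C$. Its Kullback–Leibler divergence from the original law is therefore $\frac12\sum_t\mathbb Ea_t'^2\le CT/N$. This tends to zero because $N\ge K\gg T$. We work with the modified laws from now on.

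Let $s_j=(\xi_{m_1+j,t})_{t\le T'}$, and let $Z$ be the lag matrix, so that $\|Z\|\le1$. With independent standard Gaussian vectors $\epsilon_j$,
$$s_1=a+\epsilon_1,\qquad s_j=rZs_{j-1}+\epsilon_j,\qquad b=\pm\kappa Zs_{m_2}+\epsilon_0 .$$

**Step 4 (What the hidden groups reveal).** Let $Y_j\in\mathbb R^{T'\times k}$ be the data of group $j$. It equals $s_j$ in one uniformly random direction and is white noise in the orthogonal directions. Given $\mathcal V$, $b$ and all the $s_i$, the matrices $Y_j$ are independent and invariant under right rotations. We may therefore replace $Y_j$ by $\Omega_j=Y_jY_j^\top$.

The matrix $\Omega_j-s_js_j^\top$ is standard Wishart with $k-1$ degrees of freedom. So the likelihood of $s_j=s$ is proportional to the even function
$$\mathcal L_j(s)=e^{\|s\|^2/2}\,(1-s^\top\Omega_j^{-1}s)_+^{(k-T'-2)/2}.$$

The Wishart matrix has norm at most $(\sqrt k+2\sqrt{T'})^2$ with probability at least $1-e^{-T'/2}$. Also $\mathbb E\|s_j\|^2\le CT$. By Markov's inequality, the event
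$$\mathcal E=\Big\{\max_j\|\Omega_j\|\le k+6\sqrt{kT'}\Big\}$$
fails with probability at most $Cm_2\sqrt{T/k}+o(1)$. Since $k\ge cC_1T\log^2T$ and $m_2\asymp\log T$, this is at most $1/8$ for large $C_1$.

Call a function $h$ *$\alpha$-log-concave* if $h(s)e^{-\alpha\|s\|^2/2}$ is log-concave. The function $t\mapsto t+\log(1-t)$ is concave and decreasing on $[0,1)$. Hence $\log\mathcal L_j(s)$ is a concave function plus
$$\tfrac12s^\top\{I-(k-T'-2)\Omega_j^{-1}\}s .$$
On $\mathcal E$, every $\mathcal L_j$ is therefore $\varepsilon$-log-concave, with $\varepsilon=7\sqrt{T'/k}$.

**Step 5 (The sign is forgotten).** Work on $\mathcal E$. Let $\varphi$ be the standard Gaussian density, and define
$$h_{m_2}=\mathcal L_{m_2},\qquad h_j(s)=\mathcal L_j(s)\,(h_{j+1}*\varphi)(rZs).$$
All these functions are even. Marginals of log-concave functions are log-concave, by Prékopa's theorem. Completing the square then shows that $h*\varphi$ is $\alpha/(1-\alpha)$-log-concave whenever $h$ is $\alpha$-log-concave with $\alpha<1$.

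Put $\alpha=2\varepsilon/(1-r^2)$. For large $C_1$ and $T$, we have $\varepsilon+r^2\alpha/(1-\alpha)\le\alpha$ and $m_2\alpha\le1$. By backward induction, every $h_j$ is $\alpha$-log-concave.

Given $\mathcal V$ and all the $\Omega_j$, the sequence $(s_j)$ is a Markov chain with transitions
$$\pi_j(ds\mid x)\propto h_j(s)\exp(-\|s\|^2/2+x^\top s)\,ds .$$
Here $x=a$ for $j=1$, and $x=rZs_{j-1}$ otherwise. Each transition law is $(1-\alpha)$-strongly log-concave.

For a $\gamma$-strongly log-concave law $\pi$, the transport and logarithmic Sobolev inequalities (Bobkov and Ledoux, 2000) bound the Wasserstein distance by
$$\mathcal W_2^2(\pi',\pi)\le\frac2\gamma\operatorname{KL}(\pi'\|\pi)\le\frac1{\gamma^2}\,\mathbb E_{\pi'}\Big\|\nabla\log\frac{d\pi'}{d\pi}\Big\|^2 .$$
Consequently
$$\mathcal W_2\{\pi_j(\cdot\mid x),\pi_j(\cdot\mid x')\}\le\|x-x'\|/(1-\alpha). \tag{12}$$

Because the $h_j$ are even, the chain started from $-a$ is the mirror image of the chain started from $a$. Iterating (12), the conditional laws of $s_{m_2}$ and $-s_{m_2}$ are at Wasserstein distance at most
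$$2\|a\|\,r^{m_2-1}(1-\alpha)^{-m_2}\le C\|a\|/\sqrt T .$$

The variables $\mathcal V$ and $(\Omega_j)$ have the same law under both signs. The laws $N(\mu,I)$ and $N(\mu',I)$ are within $\|\mu-\mu'\|/2$ in total variation. So the two conditional laws of $b$ are within $C\kappa\|a\|/\sqrt T$. Since $\mathbb E\|a\|\le C\sqrt T$, the two mixtures are within $1/8+C\kappa+o(1)$. The constant does not depend on $\kappa$, so a small $\kappa$ completes the proof. ∎

### A.4 Proof of Theorem 4.4

**Step 1 (Expansion).** Here $\delta^2\le CT^{-1/2}$. Since $G$ is symmetric,
$$\operatorname{tr}(Q^\top G)-\lambda=(u_0-u)^\top(G-\lambda)(u_0-u)=O_p(\delta^2\sigma^2)=O_p(T^{-1/2}N^{-\omega}),$$
by Lemma B.4 and (9).

Let $\hat\Xi^\eta$ and $\hat S$ be computed on the third block. Then $\hat G-G=\hat\Xi^\eta(I-\hat S)^{-1}P$. The martingale average $\operatorname{tr}(Q^\top\hat\Xi^\eta P)$ has conditional variance at most $C\|QP^\top\|_F^2/T$. By Lemma B.2, $\|\hat\Xi^\eta\{(I-\hat S)^{-1}-I\}\|=O_p(\delta^2)$. Therefore
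$$\tilde\lambda-\lambda=O_p\{T^{-1/2}(\|QP^\top\|_*+N^{-\omega})\}.$$

**Step 2 (A good feasible point).** Take $q^m\asymp N^{-1/2}$, and let $m_0$ and $u^{(j)}$ be as in Lemma B.5. Define $b_{m_0-1}=0$, $b_{m+1}=u_0$, and
$$b_j=(G-\beta)u^{(j)}/(\lambda-\beta),\qquad m_0\le j\le m .$$
By Lemmas B.4 and B.5 and by (9), with probability tending to one, all these vectors satisfy
$$\|b_j-u_0\|\le Cq^{j\omega},\qquad\|Pb_j\|\le Cq^{-j(1-\omega)}N^{-1/2}.$$
Put
$$Q_0=\sum_{j=m_0}^{m+1}(2u_0-b_j-b_{j-1})(b_j-b_{j-1})^\top .$$
The sum $Q_0+Q_0^\top$ telescopes to $2u_0u_0^\top$, so $Q_0$ is feasible. As $\omega$ is bounded away from $1/2$,
$$\|QP^\top\|_*\le\|Q_0P^\top\|_*\le CN^{-1/2}\sum_{j=m_0}^{m+1}q^{j(2\omega-1)}\le CN^{-\min(\omega,1/2)} .$$
This proves the upper bound.

**Step 3 (Lower bound).** Take the symmetric matrix of Lemma B.6, with $\beta=0$ and dominant root interior to $\mathcal I$. Multiply it by $1-1/\log N$ and call the result $G$. This decreases $\Gamma$ and changes $N^{-\omega}$ by a bounded factor. So we still have $\sigma\ge cN^{-\omega/2}$.

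With $w=\Gamma^{-1}u/\sigma$, consider the symmetric perturbations
$$\Delta_1=\frac{ww^\top}{2\sqrt T},\qquad\Delta_2=\frac{uu^\top}{2\sqrt{T\|\Gamma\|}} .$$
Both have norm $o(1/\log N)$. By Weyl's inequality the other roots stay in $E$, and the dominant eigenvector changes by $o(1)$. So the perturbed parameters remain in the class. By Lemma B.1(b), each perturbed law is within $1/2$ of the original.

The dominant root of $G+\Delta_i$ exceeds that of $G$ by at least $u^\top\Delta_iu$. For $i=1$ this is $\sigma^2/(2\sqrt T)\ge cT^{-1/2}N^{-\omega}$. For $i=2$ it is at least $c(NT)^{-1/2}$.

**Step 4 (The threshold).** The differential $\{(z^2-r^2)(1-r^2z^2)\}^{-1/2}dz$ is holomorphic on $\mathbb D\setminus E$. It is purely imaginary along $E$ and along the unit circle. So the real part of its integral is a multiple of $\omega(\cdot)$. This gives
$$\omega(\lambda)=\frac{y(\lambda)}{y(1)},\qquad y(\lambda)=\int_r^\lambda\frac{dx}{\sqrt{(x^2-r^2)(1-r^2x^2)}} .$$

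In Jacobi elliptic functions of modulus $\sqrt{1-r^4}$, the inverse of $y$ is $\lambda=r/\operatorname{dn}y$. At $y=y(1)$ we have $\operatorname{dn}y=r$ and $\operatorname{cn}y=r/\sqrt{1+r^2}$. The half-argument formula $\operatorname{dn}^2(y/2)=(\operatorname{dn}y+\operatorname{cn}y)/(1+\operatorname{cn}y)$ now gives (3). ∎

## Appendix B. Technical Lemmas

Lemmas B.1 and B.2 handle time dependence. Lemmas B.3 and B.4 analyze the first step. Lemmas B.5 and B.6 relate $\sigma$ to harmonic measure, and Lemma B.7 treats $\beta$.

**Lemma B.1.** *(a) Consider two copies of (1) with the same parameter, whose initial values have second moments $O(N)$. From time $h$ onward, their laws are within $C\sqrt N\rho^h$ in total variation. In particular, the blocks of Section 3 are within $o(1)$ of independent stationary blocks.*

*(b) If $\|\Delta\|\to0$, the laws of the data under $G$ and $G+\Delta$ are within $\sqrt{T/2}\,\|\Delta\Gamma^{1/2}\|_F+o(1)$ in total variation.*

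*Proof.* Given $y_0$, the vector $y_h$ is Gaussian. Its covariance is at least $I$ and does not depend on $y_0$. Its mean has norm at most $C\rho^h\|y_0\|$. This proves the first claim. The claim about blocks follows from the Markov property, since $n/\log(NT)\to\infty$.

For (b), start both processes $T$ periods before the sample, from the stationary law under $G$. Since $\|(G+\Delta)^h\|\le C(\rho+C\|\Delta\|)^h$, the argument for (a) shows that this costs $o(1)$. The innovation covariance is at least $I$. So the Kullback–Leibler divergence over $2T$ transitions is at most $T\|\Delta\Gamma^{1/2}\|_F^2$. Apply Pinsker's inequality. ∎

**Lemma B.2.** *Let $\xi_t$ be a centered stationary Gaussian process of dimension $O(K)$. Suppose that its autocovariances satisfy $\|\gamma(0)\|\le C$ and $\sum_h\|\gamma(h)\|\le C\tau$. Let $\hat\gamma$ be the average of $\xi_t\xi_t^\top$ over $n$ periods. Then, for unit vectors $a,b$ and $0<s\le1$,*
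$$\operatorname{var}(a^\top\hat\gamma b)\le C\tau/n,\qquad\Pr\{\|\hat\gamma-\gamma(0)\|>s\}\le2\exp(CK-cns^2/\tau).$$

*Proof.* Isserlis' formula bounds the variance by $2n^{-1}\sum_h\|\gamma(h)\|^2\le C\tau/n$.

The covariance matrix of $(a^\top\xi_t)_{t\le n}$ has operator norm at most $C\tau$ and squared Frobenius norm at most $Cn\tau$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) therefore bounds $\Pr\{|a^\top(\hat\gamma-\gamma(0))a|>s/2\}$ by $2\exp(-cns^2/\tau)$. Take a union bound over a $1/4$-net of the unit sphere. ∎

**Lemma B.3.** *With probability tending to one, $V$ is such that an independent stationary copy of (1) has the following properties.*

*(a) $x_t=Gx_{t-1}+H(g_t-\beta g_{t-1})+\eta_t$, with $\|H\|\le C$ and $\|H^\top v\|\ge c$. The sequences $(\eta_t)$ and $(g_t-\beta g_{t-1})$ are independent Gaussian white noises. Their covariances are of exact order $I$ and $NI$, respectively.*

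*(b) The upper left $K\times K$ block of $\Sigma_X^{-1}$ is $\Gamma_g^{-1}$, where $\Gamma_g=\operatorname{cov}(x_t\mid g_t)$. We have $I\preceq\Gamma_g\preceq\Gamma$, and $\|\Gamma_g^{-1/2}(G-\beta)b\|\le2\|\Gamma^{-1/2}b\|$ for all $b$.*

*(c) The process $(\Sigma_X^{-1/2}X_t,\eta_t)$ satisfies the hypotheses of Lemma B.2.*

*Proof.* On the first block, the matrix with columns $w_t$ equals $\Lambda_\perp\bar F+\bar E$. Here $\bar F$ and $\bar E$ are the factors and the projected noise after AR(1) filtering. We have $s_{\min}(\bar F)\ge\sqrt n/2$ with probability tending to one, and $\|\bar E\|=O_p(\sqrt N+\sqrt n)$.

Projection on $V$ gives the best rank-$M$ approximation, so $\|(I-VV^\top)\Lambda_\perp\bar F\|\le2\|\bar E\|$. Hence $\|(I-VV^\top)\Lambda_\perp\|=o_p(\sqrt N)$. Since $V^\top U=0$, all singular values of $F=V^\top\Lambda$ are of order $\sqrt N$.

(a) We have $g_t-\beta g_{t-1}=Ff_t+V^\top e_t$. Regressing $Lf_t+U^\top e_t$ on this vector gives
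$$H=LF^\top(FF^\top+I)^{-1},\qquad\Sigma_\eta=I+L(I+F^\top F)^{-1}L^\top .$$
The bounds follow from Assumptions 2.1 and 2.3.

(b) The vector $g_t-\beta g_{t-1}$ is independent of $(x_{t-1},g_{t-1})$. The block inverse formula then gives the first claim. Also $I\preceq\Sigma_\eta\preceq\Gamma_g\preceq\Gamma$.

For $\xi_t=a^\top x_t+a'^\top g_t$, the difference $\xi_{t+1}-\beta\xi_t$ equals $a^\top(G-\beta)x_t$ plus an independent innovation. So $\operatorname{var}\{a^\top(G-\beta)x_t\}\le4\operatorname{var}(\xi_t)$. Minimizing over $a'$ gives $(G-\beta)\Gamma(G-\beta)^\top\preceq4\Gamma_g$, which is equivalent to the last claim.

(c) We have $\Sigma_X\succeq cI$. So the process is a bounded linear function of $(y_{t-1},y_t)$, and its autocovariances are at most $CN\rho^{|h|}$ in norm. They are also at most $C$, by Cauchy–Schwarz. Their sum is thus $O(\log N)$. ∎

**Lemma B.4.** *Suppose that $\delta\to0$, and let $d=(\min\mathcal I-r)/4$. With probability tending to one, $\lambda_0$ is real and simple, and the following hold for a suitable sign of $u$.*

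*(a) $\|D\|$, $\|S\|$, $\|\Xi\|$, $\|W\|$ and $|\lambda_0-\lambda|$ are $O_p(\delta)$. The norms of $P$ and $v_0$ are bounded. So are those of $R_0(\theta)$ and $R_0'(\theta)$ for $|\theta-\lambda|\le d$.*

*(b) $\|P(G-\beta)b\|\le3\|\Gamma^{-1/2}b\|$ for all $b$. Moreover $\|Pu_0\|\asymp\sigma$ and $\|u_0-u\|=O_p(\delta\sigma)$.*

*(c) $\lambda=\lambda_0+v_0^\top\Xi(I-W)^{-1}Pu_0$.*

*Proof.* On the second block, $D=-\operatorname{ave}(\eta_tX_t^\top)\Sigma_0^{-1/2}$. Lemmas B.2 and B.3 give $\|S\|+\|D\|=O_p(\delta)$. They also give $\|Pb\|=\{1+o_p(1)\}\|\Gamma_g^{-1/2}b\|$, uniformly in $b$. This bounds $\|P\|$ and proves the first claim of (b). Since $(G-\beta)u=(\lambda-\beta)u$, it also gives $\|Pu\|\asymp\sigma$.

Next, $G-G_0=DP$ has norm $O_p(\delta)$. By Assumption 2.2, the resolvent
$$(z-G)^{-1}=\frac{uv^\top}{z-\lambda}+\sum_{h\ge0}z^{-h-1}G^h(I-uv^\top)$$
is bounded on $\{|z|\ge r+d,\ |z-\lambda|\ge d\}$. On this set, the resolvent of $G_0$ exists and differs from it by $O_p(\delta)$. Integrate both around $|z-\lambda|=d$. This shows that $G_0$ has exactly one eigenvalue in that disk and that $\|u_0v_0^\top-uv^\top\|=O_p(\delta)$. The eigenvalue is simple, real and dominant.

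The function $R_0$ is analytic on $|\theta-\lambda|\le2d$ and bounded on the boundary. Cauchy's estimates bound $R_0$ and $R_0'$. The bounds on $\Xi$ and $W$ follow.

Let $\bar u=u/(v_0^\top u)$, where $v_0^\top u\to_p1$. Apply $v_0^\top$ and $R_0(\lambda)$ to the equation $(\lambda-G_0)\bar u=DP\bar u$. This gives
$$\lambda-\lambda_0=v_0^\top DP\bar u,\qquad\bar u-u_0=R_0(\lambda)DP\bar u .$$
Both are $O_p(\delta\sigma)$, and $\|u-u_0\|\le2\|\bar u-u_0\|$. The second identity also gives $Pu_0=\{I-PR_0(\lambda)D\}P\bar u$, so $\|Pu_0\|\asymp\sigma$.

Finally, $I-W=\{I-PR_0(\lambda)D\}(I-S)$. Hence $\Xi(I-W)^{-1}Pu_0=DP\bar u$, which proves (c). ∎

**Lemma B.5.** *There is a constant $m_0$ such that, for $m\ge m_0$, the filter $p_m$ has real coefficients and satisfies*
$$\|p_m\|_2\le2,\qquad\|p_m\|_E\le Cq^m,\qquad|p_m(\lambda)|\ge\tfrac12q^{m(1-\omega)} .$$
*Moreover, there are vectors $u^{(m)}$ with*
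$$\|u^{(m)}-u\|\le Cq^{m\omega},\qquad\|\Gamma^{-1/2}u^{(m)}\|\le Cq^{-m(1-\omega)}N^{-1/2}.$$

*Proof.* The filters are of Faber type, and the convexity argument below is classical; compare Rubin, Townsend and Wilber (2022). Uniqueness of $\phi$ gives $\phi(\bar z)=\overline{\phi(z)}$, so the coefficients are real. On $\partial E$ we have $\bar\phi=q^2/\phi$.

Suppose first that $E$ is an interval. Then $p_m$ has the same boundary value $2\operatorname{Re}\phi^m$ on both sides of $E$, so it is analytic in $\mathbb D$. The three bounds are immediate.

Suppose now that $E$ has nonempty interior. Then $p_m$ is the analytic part of a unimodular function on the circle, so $\|p_m\|_2\le1$. Moving the contour to $\partial E$ gives $p_m(\lambda)=\phi(\lambda)^m+O(q^m)$, which proves the third bound. For $z$ interior to $E$, moving contours gives
$$p_m(z)=\frac1{2\pi i}\oint_{\partial E}\frac{\phi^m\,d\zeta}{\zeta-z},\qquad\frac1{2\pi i}\oint_{\partial E}\frac{\bar\phi^m\,d\zeta}{\zeta-z}=\frac{q^{2m}}{2\pi i}\oint_{|\zeta|=1}\frac{\phi^{-m}\,d\zeta}{\zeta-z}=O(q^{2m}).$$
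Add the conjugate of the second expression to the first. We obtain
$$p_m(z)=\frac1\pi\oint_{\partial E}\phi^m\,d\arg(\zeta-z)+O(q^{2m}).$$
By convexity, $d\arg(\zeta-z)$ is a positive measure of mass $2\pi$. This proves the second bound.

For the last claim, let $a=L^\top v/\|L^\top v\|^2$ and $\ell=La$. Then $v^\top\ell=1$, $\|\ell\|\le C$ and $\|a\|\le CN^{-1/2}$. By (2) and Cauchy–Schwarz, $|b^\top p(G)La|\le\|p\|_2\|a\|\,\|\Gamma^{1/2}b\|$ for all $b$. Equivalently,
$$\|\Gamma^{-1/2}p(G)\ell\|\le C\|p\|_2N^{-1/2}. \tag{13}$$
Put $u^{(m)}=p_m(G)\ell/p_m(\lambda)$. Then $u^{(m)}-u=p_m(G)(I-uv^\top)\ell/p_m(\lambda)$. The two bounds follow from Assumption 2.2 and (13). ∎

**Lemma B.6.** *For every $\lambda\in\mathcal I$ and real $\beta\in E$, there is a parameter in $\mathcal P$ with $G=\operatorname{diag}(\lambda,G_2)$ and $\|L^\top v\|=\sqrt N$, where the numerical range of $G_2$ lies in $E$. If $E$ is an interval, $G$ is symmetric. If $K\ge C_1\log N$, then $\sigma\ge cN^{-\omega/2}$.*

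*Proof.* Write the harmonic measure of $\mathbb D\setminus E$ at $\lambda$ as $(1-\omega)\nu+\omega\nu'$. Here $\nu$ is a probability measure on $E$, and $\nu'$ is one on the unit circle. The measure $\omega\nu'$ is dominated by the Poisson measure of $\mathbb D$ at $\lambda$, so $\nu'$ has bounded density. For a polynomial $p$, subharmonicity of $\log|p|$ and Jensen's inequality give
$$|p(\lambda)|\le C\|p\|_{L^2(\nu)}^{1-\omega}\|p\|_2^{\omega}. \tag{14}$$

The measure $\nu$ has no atoms and is invariant under conjugation. So the real polynomials of degree less than $K-1$ form a Euclidean space of dimension $K-1$ under the $L^2(\nu)$ inner product. Let $G_2$ be multiplication by $z$ followed by orthogonal projection onto this space.

Every point of the numerical range of $G_2$ has the form $\int z|p|^2d\nu$ with $\int|p|^2d\nu=1$. It lies in $E$ by convexity. If $E$ is an interval, $G_2$ is symmetric. Writing $\mathbf 1$ for the constant polynomial, we have $p(G_2)\mathbf 1=p$ whenever $\deg p<K-1$.

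Put $\ell=(1,\mathbf 1)$ and $L=\sqrt N(\ell,0,\dots,0)$, and take $\Lambda_\perp^\top\Lambda_\perp=NI$. Both $u$ and $v$ equal the first coordinate vector. The parameter lies in $\mathcal P$ by the Crouzeix–Palencia theorem.

Let $b=\Gamma^{-1}u$, and let $p$ be the power series with coefficients $N\ell^\top(G^h)^\top b$. By (2),
$$\sigma^2=b^\top\Gamma b\ge\|p\|_2^2/N+\|b\|^2,\qquad\|u-p(G)\ell\|\le C\|b\|\le C\sigma .$$
Truncate $p$ to degree less than $K-1$. For $K\ge C_1\log N$, this changes $p(G)\ell$ by at most $C\rho^K\sqrt N\sigma\le C\sigma$. The truncated polynomial therefore satisfies
$$|1-p(\lambda)|\le C\sigma,\qquad\|p\|_{L^2(\nu)}\le C\sigma,\qquad\|p\|_2\le\sqrt N\sigma .$$
Now (14) gives $1-C\sigma\le C\sigma N^{\omega/2}$, which proves the claim. ∎

**Remark 3.** (Equally spaced roots.) Let $M=1$ and $E=[-r,r]$. Take $G_2$ diagonal, with at least $C_1\log^2N$ equally spaced entries filling $E$. Replace $\mathbf 1$ by the unit vector with equal entries.

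In the proof above, we may truncate $p$ at degree $k\asymp\log N$. By Markov's inequality for polynomials, $|p|\ge\|p\|_E/2$ on an interval of length $c/k^2$. Hence $\|p\|_E\le Ck\|p(G_2)\mathbf 1\|$, and the same argument gives $\sigma\ge cN^{-\omega/2}/\log N$.

**Lemma B.7.** *For every $K\le N/2$, there is an estimator with $\hat\beta-\beta=O_p\{(NT)^{-1/2}\}$.*

*Proof.* Take three blocks with $n\asymp T$. Compute $V_1$ and $V_2$ as in Section 3.1 on the first two. Define
$$\Pi=I-UU^\top-V_2(V_1^\top V_2)^{-1}V_1^\top,\qquad\hat\beta=\frac{\sum_tw_{t-1}^\top\Pi w_t}{\sum_tw_{t-1}^\top\Pi w_{t-1}},$$
where the sums run over the third block.

Let $O$ be an orthonormal basis for the columns of $\Lambda_\perp$. Write $V_i=OA_i+E_i$ with $O^\top E_i=0$. By the proof of Lemma B.3, $\|E_i\|=o_p(1)$, so $\|\Pi\|=O_p(1)$.

The law of $E_2E_2^\top$ is invariant under rotations of the orthogonal complement of the columns of $(U,O)$. By independence, $\mathbb E\|E_1^\top E_2\|_F^2\le M^2/(N-K-M)$. Therefore
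$$O^\top\Pi O=I-A_2(A_1^\top A_2+E_1^\top E_2)^{-1}A_1^\top=O_p(N^{-1/2}),$$
and $\|\Lambda_\perp^\top\Pi\Lambda_\perp\|=O_p(\sqrt N)$.

Let $\Sigma=I+\Lambda_\perp\Lambda_\perp^\top$ and $A=\Sigma^{1/2}\Pi\Sigma^{1/2}$. It follows that $\|A\|_F^2=O_p(N)$ and $\operatorname{tr}A=N-K+O_p(\sqrt N)$.

Given $\Pi$, the denominator of $\hat\beta$ has mean $n\operatorname{tr}A/(1-\beta^2)\asymp NT$ and variance $O(T\|A\|_F^2)$. The martingale $\sum_tw_{t-1}^\top\Pi(w_t-\beta w_{t-1})$ also has variance $O(T\|A\|_F^2)$. Dividing the martingale by the denominator gives $\hat\beta-\beta=O_p\{(NT)^{-1/2}\}$. ∎
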